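# The Reliability Function of the Adversarial Wiretap Channel over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial wiretap (AWTP) channel of Wang and Safavi-Naini, an adversary chooses the message, reads a fraction $\rho_r$ of the codeword and adds errors to a fraction $\rho_w$. Over large alphabets the secrecy capacity is $\mathsf C=1-\rho_r-\rho_w$. We ask how small the decoding error can be at a given rate $R$. We answer this for all $0<R<\mathsf C$ when the alphabet $\Sigma$ may grow with the length $N$. The error can be zero up to rate $\mathsf C-\rho_w$. Above that rate its optimal value is $|\Sigma|^{-N((\mathsf C-R)/2+o(1))}$, for every fixed secrecy parameter $\epsilon<1$. For a uniform message unknown to the adversary, the exponent becomes $\min\{\mathsf C-R,\mathsf C/2\}$.

Assuming $\mathsf C>0$, we also determine the chosen-message exponent when secrecy is required only against a smaller view, or not at all. This takes a new explicit code, whose decoder is efficient for fixed $N$. Our lower bounds on the error hold for every length and alphabet once the message set exceeds the zero-error size by a constant factor. As an application, we find the communication cost of 1-round secure message transmission with chosen messages, $\epsilon<1/3$ and a fixed number of wires, up to an additive term logarithmic in the message length.

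## I. Introduction

Wyner's wiretap channel [2] and the wiretap II channel [3] provide secrecy without a shared key by limiting what an eavesdropper sees. Wang and Safavi-Naini [1] made the eavesdropper active. Their adversary reads a fraction $\rho_r$ of the codeword and uses this view to add errors to a fraction $\rho_w$. They showed that the perfect secrecy capacity over large alphabets is $\mathsf C=1-\rho_r-\rho_w$.

This channel has no random noise, and [1] notes that perfect decoding is a meaningful requirement for it. Reed–Solomon codes decode perfectly up to rate $1-\rho_r-2\rho_w$. The codes of [1] gain the remaining $\rho_w$ in rate by accepting a probability of error. *How much error must be accepted?* In channel coding terms, we are asking for the reliability function of the channel. To our knowledge it has not been studied.

### A. Our Results

*1) The reliability function.* Write the decoding error as $|\Sigma|^{-NE}$ and assume $\mathsf C>0$. As in the construction of [1], the alphabet may grow with $N$. Theorem 3 gives the following optimal exponents, where $x^+=\max\{x,0\}$.

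| Requirement | Rates | Optimal exponent |
|---|---|---|
| Secrecy, chosen message | $(\mathsf C-\rho_w)^+<R<\mathsf C$ | $(\mathsf C-R)/2$ |
| Secrecy, uniform message | $(\mathsf C-\rho_w)^+<R<\mathsf C$ | $\min\{\mathsf C-R,\ \mathsf C/2\}$ |
| No secrecy, chosen message | $(1-2\rho_w)^+<R<1-\rho_w$ | $\min\Big\{\dfrac{\mathsf C}2,\ \dfrac{\mathsf C\,(1-\rho_w-R)}{\mathsf C+1-\rho_w}\Big\}$ |

At smaller positive rates the error can be zero. The first row is the model of [1], and the last is the limited view (LV) model of [4]. Both are cases of one formula, in which secrecy is required against a fraction $\rho_s\le\rho_r$ of the codeword.

*2) A bound on the decoding error.* Suppose the adversary reads $r$ symbols and writes $w$, with $r+w<N$, over an alphabet of size $q$. Theorem 1 shows that a perfectly secure AWTP code with $|\mathcal M|\ge 2^{12}q^{(N-r-2w)^+}$ messages has error
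$$\delta\ \ge\ 2^{-16}\min\Big\{1,\sqrt{|\mathcal M|/q^{N-r-w}}\Big\}.$$
For any $\epsilon<1$ only the constants change. This also removes the $\epsilon$-dependent term from the capacity bound of [1].

*3) Matching codes.* We give an explicit code that attains the chosen-message exponent for every $\rho_s\le\rho_r$. At a fixed length and rate, its error is optimal up to a constant factor (Theorem 4). For $\rho_s=\rho_r$, a retuned version of the code of [1] approaches the optimal exponent in polynomial time. The exponent guaranteed in [1] is quadratic in $\mathsf C-R$.

*4) Secure message transmission (SMT).* Consider sending $k$ chosen bits in one round with error $2^{-\lambda}$ over $N\ge2t+1$ wires, $t$ of them corrupted. For fixed $N$ and $\epsilon<1/3$, and $k,\lambda$ above a constant, the optimal communication is
$$\min\Big\{\frac{N}{N-3t}\,k,\ \frac{N}{N-2t}\,(k+2\lambda)\Big\}\pm O(\log k)$$
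bits, where the first term is omitted if $N\le3t$ (Theorem 5). The wires may have different alphabets, a case left open in [1].

### B. Related Work

Capacities of LV and AWTP channels over large alphabets are studied in [1], [4]–[6], and over small alphabets in [7]–[9]. These works show that the error vanishes, but do not determine how fast it can vanish. Error exponents for arbitrarily varying channels have been studied for codes with shared randomness [10], which is not available here.

Square-root bounds are familiar in the *detection* of tampering. They hold for authentication codes [11], for secret sharing with cheaters who know the secret [12], and for algebraic manipulation detection (AMD) codes [13]. We borrow from this literature the idea of playing a random attack against a guessing attack.

The detection bounds do not carry over directly to *correction*. A correcting decoder may favour one of two explanations of the received word, and with two messages this defeats the square-root bound (Remark 1). Our proof handles such preferences by combining symmetrization [14] with a pigeonhole argument on codewords.

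List decoding combined with AMD codes appears in [15] and [1], and the code of Section V-B is theirs with different parameters. The code of Section V-A uses the random evaluation points of Tompa and Woll [16] and the leading term of the AMD polynomial of [13]. Keys carried inside individual symbols also appear in [4], [6]. What is new in our code is that the authentication tags also carry part of the message, which makes the exponent optimal.

SMT was introduced in [17]. The transmission rate bound $N/(N-2t)$ of [18], and its extension to $\epsilon>0$ for symmetric protocols in [1], do not grow as the error decreases. For $N=2t+1$, Kurosawa and Suzuki [19] prove a bound of about $k+\lambda$ bits per wire under a different reliability requirement. For chosen messages we obtain $k+2\lambda-O(1)$ bits per wire, and the factor 2 is optimal.

### C. Discussion and Future Work

Our lower bounds use non-adaptive attacks and our codes withstand adaptive ones, so adaptivity does not affect these exponents. Three problems remain open. Over a fixed small alphabet we have only the lower bounds on the error. The same is true for uniform messages when $\rho_s<\rho_r$. Finally, our decoder for $\rho_s<\rho_r$ takes time polynomial in the symbol length but exponential in $N$.

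*Organization:* Sections II and III give the tools and the model. Section IV proves the bounds and Section V constructs the codes. Section VI treats SMT, and Section VII concludes.

## II. Preliminaries

Logarithms are in base two, and $x_J$ is the restriction of a vector $x$ to the coordinates in $J$. For finite random variables $U,V$, we write $p(U|V)$ for the conditional probability of the realized value of $U$ given the realized value of $V$. Thus $p(U|V)$, and likewise $p(U)$, is itself a random variable. Throughout, $0<\eta<1$.

**Lemma 1.**

1. If $U$ takes at most $L$ values for each value of $V$, then $\Pr[p(U|V)<\eta/L]\le\eta$.
2. Let $M$ be uniform on $\mathcal M$. If the distributions of $V$ given any two values of $M$ have statistical distance at most $\epsilon$, then $\Pr[p(M|V)>1/(\eta|\mathcal M|)]\le\epsilon+\eta$.
3. If a randomized function of $V$ equals $M$ with probability at least $1-\delta$, then $\Pr[p(M|V)<1/2]\le2\delta$.

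*Proof.* For 1), sum over the values of $U$.

For 2), let $B_m=\{v:\Pr[V=v|M=m]>\Pr[V=v]/\eta\}$. The event in question is $V\in B_M$. We have $\Pr[V\in B_m]\le\eta$, and so $\Pr[V\in B_m|M=m]\le\eta+\epsilon$.

For 3), let $\mu=\max_m\Pr[M=m|V]$, so that $\mathbb E[1-\mu]\le\delta$. Given $V$, the event has probability at most $1-\mu$ if $\mu\ge1/2$, and at most $1\le2(1-\mu)$ otherwise. ∎

The next lemma measures how much reading a random set of coordinates helps in guessing a vector.

**Lemma 2.** Let $V=(V_1,\dots,V_a)$ and $0\le i<a$. With probability at least $1-\eta$,
$$\binom ai^{-1}\sum_{|J|=i}p(V|V_J)\ \ge\ \eta\,p(V)^{1-i/a}.$$

*Proof.* The case $i=0$ is trivial. Finner's inequality [20] states that if every coordinate lies in exactly $c$ sets $J$ of a family, then nonnegative functions $\phi_J$ satisfy
$$\sum_v\prod_J\phi_J(v_J)^{1/c}\le\prod_J\Big(\sum_{v_J}\phi_J(v_J)\Big)^{1/c}.$$
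Apply it to the marginals of $V$ on all $i$-sets, with $c=\binom{a-1}{i-1}$. This gives $\mathbb E[\prod_Jp(V_J)^{1/c}/p(V)]\le1$. By Markov's inequality, with probability at least $1-\eta$ the geometric mean of the $p(V_J)$ is at most $(p(V)/\eta)^{i/a}$. The geometric mean of the ratios $p(V)/p(V_J)$ is then at least $\eta\,p(V)^{1-i/a}$, and so is their arithmetic mean. ∎

A $u$-folded Reed–Solomon (FRS) code of length $N$ and dimension $k_0$ is defined over a field $\mathbb F$ with $|\mathbb F|>uN$. It evaluates polynomials of degree less than $k_0$ at $uN$ consecutive powers of a primitive element, and groups the values into $N$ blocks of $u$.

**Lemma 3** ([21]). Let $1\le v\le u$. The polynomials whose FRS encodings agree with a given word in more than
$$\frac N{v+1}+\frac v{v+1}\cdot\frac{k_0}{u-v+1}$$
blocks lie in an affine space of dimension at most $v-1$, which can be computed in polynomial time.

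## III. Model and Definitions

The alphabet $\Sigma$ is an abelian group of order $q\ge2$. A code has a randomized encoder from $\mathcal M$ to $\Sigma^N$ and a decoder from $\Sigma^N$ to $\mathcal M\cup\{\perp\}$. Our lower bounds allow the decoder private randomness as well.

**Definition 1.** In the *$(r,w)$-AWTP channel*, Eve adaptively reads at most $r$ components of the codeword and adds an error vector of weight at most $w$. The channel is *restricted* if $r=w$ and all her reading and writing take place in one set of $r$ components.

Eve knows what she has added, so we may assume that she writes last. We put $\ell=N-w$.

**Definition 2.** A code has *$\epsilon$-secrecy at level $s$* if, for every adaptive reader of $s$ components, the views under any two messages have statistical distance at most $\epsilon$. Secrecy is *perfect* if $\epsilon=0$.

The *error* $\delta$ is the largest probability, over messages and strategies of Eve, that the decoder does not output the message. The *average error* $\bar\delta\le\delta$ is the largest such probability when the message is uniform and is not given to Eve.

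The codes of [1] have $s=r$, and LV codes have $s=0$. We always assume $0\le s\le r<\ell$.

To prove perfect secrecy it suffices to consider fixed sets of components. Indeed, once the reader's coins are fixed, a given transcript occurs exactly when a fixed set of components takes fixed values.

**Definition 3.** Fix $\epsilon,\rho_s,\rho_r,\rho_w$, and let $s,r,w$ be the integer parts of $\rho_sN,\rho_rN,\rho_wN$. Consider all families of codes indexed by $N$ that have $\epsilon$-secrecy at level $s$ and $\liminf\frac{\log|\mathcal M|}{N\log q}\ge R$. The alphabet may depend on $N$. The *reliability function* $\mathsf E(R)$ is the supremum of $\liminf\frac{\log(1/\delta)}{N\log q}$ over these families. Using $\bar\delta$ in place of $\delta$ defines $\bar{\mathsf E}(R)$.

## IV. A Bound on the Decoding Error of AWTP Codes

The bound comes from two strategies of Eve. Partition the coordinates into sets $D,A_1,A_2,Z$ with $|A_j|+|Z|=w$, and put $T_j=D\cup A_j$, so that $|T_j|=\ell$. Let $M$ be a uniform message and $X$ its encoding. Given $j\in\{1,2\}$ and $J\subseteq T_j$ with $|J|\le r$, Eve reads $X_J$, adds uniform noise on $Z$, and does one of the following.

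1. *Noise attack.* She replaces $X_{J\cap A_j}$ by a fresh sample from its distribution given $X_{J\cap D}$. She adds uniform noise on $A_j\setminus J$.
2. *Guessing attack.* She draws a guess $\tilde x$ from the distribution of $X_{T_j}$ given $(M,X_J)$, or given $X_J$ alone if she does not know $M$. She then draws $a$ from the distribution of $X_{A_j}$ given $X_D=\tilde x_D$, and adds $a-\tilde x_{A_j}$ on $A_j$.

**Theorem 1.** Let $0\le s\le r<\ell$, $0\le\epsilon<1$ and $\eta=(1-\epsilon)/16$. Suppose a code has $\epsilon$-secrecy at level $s$ and $|\mathcal M|\ge\eta^{-3}q^{(N-2w-s)^+}$. Put $\beta=\min\{1,|\mathcal M|/q^{\ell-s}\}$. Then
$$\delta\ge\eta^4\beta^{\frac{\ell-r}{2\ell-r-s}}\qquad\text{and}\qquad\delta\ge\bar\delta\ge\eta^4\max\{\beta,\ q^{-(\ell-r)/2}\}.$$

We first prove two lemmas. The first relates both attacks to one ambiguous word. The second shows that the decoder often errs on this word.

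Let $\omega=(M,X)$, and let $\omega'=(M',X')$ be a conditionally independent copy of $\omega$ given $X_D$. In particular $X'_D=X_D$. Define the word $Y$ by
$$Y_D=X_D,\qquad Y_{A_1}=X'_{A_1},\qquad Y_{A_2}=X_{A_2},\qquad Y_Z\text{ independent and uniform}.$$
It differs from $X$ only on $A_1\cup Z$, and from $X'$ only on $A_2\cup Z$. Let $\hat M$ be the output of the decoder on $Y$.

We say that nonnegative functions $F_1,F_2,G_1,G_2$ of $\omega$ have *cost at most $\delta_0$* if each of the following four quantities is at most $\delta_0$:
$$\mathbb E[F_1(\omega')\mathbf 1_{\hat M\ne M}],\quad\mathbb E[G_1(\omega)\mathbf 1_{\hat M\ne M}],\quad\mathbb E[F_2(\omega)\mathbf 1_{\hat M\ne M'}],\quad\mathbb E[G_2(\omega')\mathbf 1_{\hat M\ne M'}].$$
For $J\subseteq T_j$ with $|J|\le r$, define
$$F_j^J=\frac{p(X_{J\cap A_j}|X_{J\cap D})\,q^{-|A_j\setminus J|}}{p(X_{A_j}|X_D)},\qquad G_j^J=p(X_{T_j}|M,X_J),\qquad\bar G_j^J=p(X_{T_j}|X_J).$$
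Expanding the conditional probabilities gives
$$F_j^J\,\bar G_j^J=p(X_D|X_{J\cap D})\,q^{-|A_j\setminus J|},\qquad G_j^J=\bar G_j^J\,\frac{p(M|X_{T_j})}{p(M|X_J)}.\tag{1}$$

**Lemma 4.** Let each $F_j$ be one of the functions $F_j^J$. If each $G_j$ is an average of functions $G_j^J$, the cost is at most $\delta$. If each $G_j$ is one of the functions $\bar G_j^J$, the cost is at most $\bar\delta$.

*Proof.* Exchanging $(1,\omega)$ with $(2,\omega')$ preserves the setup, so take $j=1$. Condition on $\omega$.

In the noise attack, the block received on $A_1$ equals $a$ with probability
$$\nu(a)=\Pr[X_{J\cap A_1}=a_{J\cap A_1}|X_{J\cap D}]\,q^{-|A_1\setminus J|}.$$
The block $Y_{A_1}$ equals $a$ with probability $\pi(a)=\Pr[X_{A_1}=a|X_D]$, and in that case $F_1^J(\omega')=\nu(a)/\pi(a)$. Outside $A_1$ the two words are distributed identically. Hence $\mathbb E[F_1^J(\omega')\mathbf 1_{\hat M\ne M}]$ is the probability that the attack causes an error and produces a block with $\pi(a)>0$. This is at most $\bar\delta$.

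In the guessing attack, the guess is correct with probability $G_1^J(\omega)$. Given that it is correct, the received word has the distribution of $Y$ given $\omega$. So $\mathbb E[G_1^J(\omega)\mathbf 1_{\hat M\ne M}]\le\delta$, and averaging over $J$ preserves this. When Eve does not know $M$, the same argument applies to $\bar G_1^J$ and $\bar\delta$. ∎

**Lemma 5.** Let $F_1,F_2,G_1,G_2$ have cost at most $\delta_0$. Suppose that, on a set $\mathcal G$ of values of $\omega$ with probability at least $8\eta$,
$$p(M|X_D)\le\eta\qquad\text{and}\qquad\max\{F_j,G_j\}\ge\gamma\quad(j=1,2).$$
Then $\delta_0\ge2\eta^2\gamma$.

*Proof.* Let $\alpha=\Pr[\mathcal G]$. Split $\mathcal G$ into four classes $\mathcal G_i$, according to whether $G_1\ge\gamma$ and whether $G_2\ge\gamma$. The probability that $\omega$ and $\omega'$ lie in the same class is
$$\sum_i\mathbb E\big[\Pr[\mathcal G_i|X_D]^2\big]\ge\sum_i\Pr[\mathcal G_i]^2\ge\alpha^2/4.$$
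Also $\Pr[\omega\in\mathcal G,\ M'=M]=\mathbb E[\mathbf 1_{\mathcal G}\,p(M|X_D)]\le\alpha\eta$. So with probability at least $\alpha(\alpha/4-\eta)\ge8\eta^2$, the two samples lie in the same class and have different messages.

Consider such a pair. If its class has $G_1\ge\gamma$, then $G_1(\omega)\ge\gamma$. Otherwise $G_1(\omega')<\gamma$, and so $F_1(\omega')\ge\gamma$. In both cases $G_1(\omega)+F_1(\omega')\ge\gamma$. Similarly $G_2(\omega')+F_2(\omega)\ge\gamma$. Since $\hat M$ differs from $M$ or from $M'$, the four expectations in the definition of cost sum to at least $8\eta^2\gamma$. ∎

*Proof of Theorem 1.* We may assume $\bar\delta\le\eta$, since otherwise all the claims hold. Choose the partition with
$$|D|=\max\{N-2w,s\},\qquad|A_1|=|A_2|=\ell-|D|,\qquad|Z|=|D|-(N-2w),$$
and fix $S\subseteq D$ of size $s$.

Eve can add uniform noise outside $T_j$. Hence a randomized function of $X_{T_j}$ equals $M$ with probability at least $1-\eta$. By Lemma 1, the following hold together except with probability $\epsilon+6\eta$:
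$$p(M|X_S)\le\frac1{\eta|\mathcal M|},\qquad p(X_D|X_S)\ge\frac{\eta}{q^{|D|-s}},\qquad p(M|X_{T_j})\ge\frac12\quad(j=1,2).\tag{2}$$
We may discard further events of total probability $2\eta$ and still keep probability $1-\epsilon-8\eta=8\eta$.

Under (2), the assumption on $|\mathcal M|$ gives
$$p(M|X_D)\le\frac{p(M|X_S)}{p(X_D|X_S)}\le\frac{q^{|D|-s}}{\eta^2|\mathcal M|}\le\eta,\tag{3}$$
and (1) gives
$$F_j^S\,G_j^S=p(X_D|X_S)\,q^{-|A_j|}\,\frac{p(M|X_{T_j})}{p(M|X_S)}\ge\frac{\eta^2\beta}2.\tag{4}$$
We now apply Lemmas 4 and 5 three times.

*The bound $\bar\delta\ge\eta^4\beta$.* Take $F_j=F_j^S$ and $G_j=\bar G_j^S$. Since $G_j^S\le1$, inequality (4) gives $F_j\ge\eta^2\beta/2$. Use this value as $\gamma$.

*The bound $\bar\delta\ge\eta^4q^{-(\ell-r)/2}$.* For each $j$ choose an $r$-set $J\subseteq T_j$, and take $F_j=F_j^J$ and $G_j=\bar G_j^J$. By (1) and Lemma 1, $F_jG_j\ge\eta q^{-(\ell-r)}$ except with probability $\eta$ for each $j$. Take $\gamma=\sqrt\eta\,q^{-(\ell-r)/2}$.

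*The bound on $\delta$.* Put $\theta=(\ell-r)/(\ell-s)$. Take $F_j=F_j^S$, and let $G_j$ be the average of $G_j^J$ over all $r$-sets $J$ with $S\subseteq J\subseteq T_j$. Apply Lemma 2 to $X_{T_j\setminus S}$ conditioned on $(M,X_S)$, with $a=\ell-s$ and $i=r-s$. It gives $G_j\ge\eta\,(G_j^S)^\theta$ except with probability $\eta$ for each $j$. By (4),
$$\max\{F_j,G_j\}\ge(F_j^\theta G_j)^{\frac1{1+\theta}}\ge\Big(\eta\,(\eta^2\beta/2)^\theta\Big)^{\frac1{1+\theta}}\ge\frac{\eta^2}2\,\beta^{\frac\theta{1+\theta}}.$$
Take this value as $\gamma$, and note that $\theta/(1+\theta)=(\ell-r)/(2\ell-r-s)$. ∎

**Corollary 1.** If $\rho_r+\rho_w<1$, then for every $\epsilon<1$ the $\epsilon$-secrecy capacity of the AWTP channel is at most $1-\rho_r-\rho_w$.

*Proof.* At any larger rate and for large $N$, Theorem 1 applies with $s=r$ and $\beta=1$. It gives $\delta\ge\eta^4$. ∎

The codes of [1] therefore achieve capacity for every $\epsilon<1$.

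### A. Restricted AWTP Channels

Here $s=r=w=t$ and $N\ge2t+1$. For the application to SMT, we let component $i$ have its own alphabet, of order $q_i$. Write $q_I=\prod_{i\in I}q_i$.

**Theorem 2.** Let $0\le\epsilon<1/3$ and $\eta=(1-3\epsilon)/17$. Let $|D|=N-2t$, and let $S\subseteq D$ have size at most $t$. On the restricted channel, a code with $\epsilon$-secrecy at level $t$ and $|\mathcal M|\ge\eta^{-3}q_{D\setminus S}$ satisfies
$$\delta\ge\eta^3\min\big\{1,\sqrt{|\mathcal M|/q_D}\big\}.$$

*Proof.* Again assume $\bar\delta\le\eta$. Take $Z=\emptyset$ and $J=A_j$. Both attacks then read and write only $A_j$, so they are allowed. The factor $q^{-|A_j\setminus J|}$ equals 1, so (1) and Lemmas 4 and 5 are unaffected by unequal alphabets. Eve can also still add uniform noise outside $T_j$.

By Lemma 1, the following hold together with probability at least $1-3\epsilon-9\eta=8\eta$:

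- $p(M|X_I)\le1/(\eta|\mathcal M|)$ for $I=S,A_1,A_2$;
- $p(X_D)\ge\eta/q_D$ and $p(X_D|X_S)\ge\eta/q_{D\setminus S}$;
- $p(M|X_{T_j})\ge1/2$ for $j=1,2$.

On this event $p(M|X_D)\le\eta$, as in (3). By (1),
$$F_j^{A_j}G_j^{A_j}=p(X_D)\frac{p(M|X_{T_j})}{p(M|X_{A_j})}\ge\frac{\eta^2|\mathcal M|}{2q_D}.$$
Apply Lemma 5 with $\gamma$ equal to the square root of the right side. ∎

## V. AWTP Code Constructions

In this section $N\ge2$, $\Sigma=\mathbb F_2^n$ and $q=2^n$.

### A. A Code for Every Secrecy Level

Each symbol holds data, a private key, and a tag of the whole message under that key. Among any $\ell$ symbols, Eve may know $r$ keys, so only $\ell-r$ tags can be relied on as checks. The code uses the space of the other $r$ tags for $s$ masking elements and $r-s$ further message elements.

Choose $b$ with $2^b>N$ and $n-2b\ge\log N$. The code has the following parameters.

1. Let $\mathbb F=\mathbb F_{2^{n-2b}}$ and $\mathbb K=\mathbb F_{2^b}$, and identify $\Sigma$ with $\mathbb F\times\mathbb K\times\mathbb K$.
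2. Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F$. Fix disjoint sets $\mathcal K_1,\dots,\mathcal K_N\subseteq\mathbb K\setminus\{0\}$, each of size $\lfloor(2^b-1)/N\rfloor\ge2^b/(2N)$.
3. Let $d=\lceil(n-2b)(\ell-s)/b\rceil$, and fix an injection $\psi:\mathbb F^{\ell-s}\to\mathbb K^d$ by regrouping bits.
4. Let $h$ be the least odd integer with $h\ge r+d+2$. Then $h\le N+3+nN/b\le3nN/b$.

> **Encoding.** The message is $(m_1,m_2)\in\mathbb F^{\ell-s}\times\mathbb K^{r-s}$.
>
> 1. Form $f\in\mathbb F[x]$ of degree less than $\ell$. Its lowest $s$ coefficients are uniform and the others are $m_1$.
> 2. Form $g=g_1x+\dots+g_rx^r\in\mathbb K[x]$, with $g_1,\dots,g_s$ uniform and $(g_{s+1},\dots,g_r)=m_2$. Put
> $$P_{f,g}(x)=x^h+\sum_{j=1}^d\psi_j(m_1)\,x^{r+j}+g(x).$$
> 3. Choose independent uniform keys $\kappa_i\in\mathcal K_i$. Send $X_i=(f(\alpha_i),\ \kappa_i,\ P_{f,g}(\kappa_i))$.
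>
> **Decoding.** A pair $(f',g')$ of the above form *fits* the received symbol $(y_i,\kappa_i',\tau_i)$ if $y_i=f'(\alpha_i)$, $\kappa_i'\in\mathcal K_i$ and $\tau_i=P_{f',g'}(\kappa_i')$.
>
> For each set $T$ of $\ell$ positions, test by interpolation whether some pair fits all symbols in $T$. Output the message of the first pair found.

The message length is
$$\log|\mathcal M|=(n-2b)(\ell-s)+b(r-s)=n(\ell-s)-b(2\ell-r-s).\tag{5}$$

**Lemma 6 (Secrecy).** The code has perfect secrecy at level $s$.

*Proof.* Fix $s$ positions. Their keys are independent of the message, distinct and nonzero. Condition on these keys. The random coefficients of $f$ make the $s$ data values uniform. Independently, $g_1,\dots,g_s$ make the $s$ tags uniform. ∎

**Lemma 7 (Reliability).** The code has $\delta\le(12N^2n/b)^N\,2^{-b(\ell-r)}$.

*Proof.* The true pair fits at least $\ell$ symbols. So an error requires a pair with a wrong message that fits some $\ell$-set $T$.

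Fix $f$, $g$ and Eve's coins. Each symbol is now a function of its own key. Condition on Eve's transcript. This fixes the error vector, and leaves the unread keys independent and uniform.

Fix $T$, and choose an $r$-set $I\subseteq T$ containing every read position of $T$. Condition also on the keys in $I$. The received data values on $T$ are now fixed, and they determine $f'$. If the received keys on $I$ do not lie in their sets $\mathcal K_i$, nothing fits $T$. Otherwise they are $r$ distinct nonzero points, so the received tags on $I$ determine $g'$. Thus the only candidate $P'=P_{f',g'}$ is fixed before the keys in $T\setminus I$ are drawn.

Suppose its message is wrong. Then $P'$ differs from $P=P_{f,g}$. Neither has a constant term, so $P'-P$ is nonconstant. For $i\in T\setminus I$, let $\Delta_i$ and $\Delta_i'$ be the errors added to the key and to the tag. The candidate fits position $i$ only if $\kappa_i$ is a root of
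$$P'(x+\Delta_i)-P(x)-\Delta_i'.$$
This polynomial has degree less than $h$, and it is nonzero. Indeed, if $\Delta_i=0$ it is nonconstant. If $\Delta_i\ne0$, its coefficient of $x^{h-1}$ is $h\Delta_i\ne0$, because $h$ is odd and the other terms of $P$ and $P'$ have degree at most $h-2$.

Each of the $\ell-r$ independent keys in $T\setminus I$ is therefore a root with probability at most $2Nh/2^b$. Summing over $T$ gives $\delta\le\binom Nw(2Nh/2^b)^{\ell-r}$, which implies the claim. ∎

### B. An Efficient Code for $s=r$

This construction follows [1], [13], [15]. A *$(B,\Lambda)$-base code* is an injective $\mathbb F_2$-linear map from pairs $(z,\text{pad})$, with $z\in\mathbb F_2^B$, to $\Sigma^N$, with two properties:

- for each $z$, a uniform pad makes any $r$ components uniform;
- every Hamming ball of radius $w$ contains at most $\Lambda$ codewords.

We use two base codes. In both, the pad consists of the lowest coefficients of the polynomial.

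*Reed–Solomon.* If $q\ge N$, the code of dimension $\ell$ with $r$ pad coefficients has $B=n(\ell-r)$ and $\Lambda\le\binom Nw$.

*FRS.* Fix $v$, and put $u=v^2$, $\mu=\lceil\log(uN+1)\rceil$ and $n=u\mu$. Use the field $\mathbb F_{2^\mu}$, dimension $k_0=\lfloor u(\ell-N/v)\rfloor$, and $ur$ pad coefficients, assuming $k_0>ur$. The threshold in Lemma 3 is $N/(v+1)+vk_0/(v^3+1)<\ell$. Hence
$$B\ge n(\ell-r-N/v-1),\qquad\Lambda\le2^{\mu(v-1)}=\mathrm{poly}(N),$$
and the list can be computed in polynomial time.

**Lemma 8.** Let $k,b\ge1$. A $(B,\Lambda)$-base code gives a code with $2^k$ messages and perfect secrecy at level $r$ in each of the following cases.

1. If $k+2b\le B$, the code has $\delta\le\Lambda(k/b+3)2^{-b}$.
2. If $\max\{k,b\}+b\le B$, the code has $\bar\delta\le2\Lambda2^{-b}$.

*Proof.* The encoder maps the message to a tagged string $z$, extends it with zeros, and applies the base code. The decoder lists the codewords within distance $w$ and outputs the message of the first one with a correct tag.

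Eve's view is independent of $z$, which gives secrecy. By linearity, the listed strings are $z+\Delta$ for at most $\Lambda$ offsets $\Delta$, determined by her error vector alone. These offsets are independent of $z$, and they include zero. It remains to bound the probability that a fixed offset changes the message and leaves the tag correct.

In case 1) we use the AMD code of [13]. Let $d$ be the least odd integer with $d\ge k/b$. Read the $k$-bit message $m$ as $(m_1,\dots,m_d)\in\mathbb F_{2^b}^d$ by appending zeros that are not sent. For uniform $\kappa\in\mathbb F_{2^b}$, put $z=(m,\kappa,\kappa^{d+2}+\sum_jm_j\kappa^j)$. As in Lemma 7, an offset that changes $m$ passes only at the roots of a nonzero polynomial of degree at most $d+1\le k/b+3$.

In case 2), extend the uniform message with random bits to a uniform $x\in\mathbb F_{2^{\max\{k,b\}}}$. The string $z$ consists of $x$ and the first $b$ bits of $x^3$. For $\Delta\ne0$, the quadratic $(x+\Delta)^3-x^3$ takes each value at most twice. So an offset that changes $x$ passes with probability at most $2\cdot2^{-b}$. ∎

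**Remark 1.** The factor $\eta^{-3}$ in Theorem 1 cannot be lowered to 2. In the Reed–Solomon base code, encode one message by $z=0$ and a second by a uniform $z$. Decode to the first message exactly when $0$ is on the list. Then $\delta\le\binom Nwq^{-(\ell-r)}$. For fixed $N\le r+2w$ and large $q$, this is far below $q^{-(\ell-r)/2}$.

### C. The Reliability Function

**Theorem 3.** Let $0\le\epsilon<1$, $0\le\rho_s\le\rho_r$ and $\mathsf C=1-\rho_r-\rho_w>0$. Put $\mathsf C_s=1-\rho_s-\rho_w$.

1. For $0<R\le\mathsf C_s-\rho_w$, we have $\mathsf E(R)=\infty$.
2. For $(\mathsf C_s-\rho_w)^+<R<\mathsf C_s$,
$$\mathsf E(R)=\min\Big\{\frac{\mathsf C}2,\ \frac{\mathsf C\,(\mathsf C_s-R)}{\mathsf C+\mathsf C_s}\Big\}.$$
3. If $\rho_s=\rho_r$, then in the range of 2), $\mathsf E(R)=(\mathsf C-R)/2$ and $\bar{\mathsf E}(R)=\min\{\mathsf C-R,\mathsf C/2\}$. Each is approached within any fixed $\xi>0$ by codes whose alphabet size and running time are polynomial in $N$.
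4. If $\rho_s=\rho_r=\rho_w$ and $\epsilon<1/3$, the restricted channel has the same $\mathsf E(R)$ as the unrestricted one.

All the codes used have perfect secrecy at level $s$.

*Proof.* For 1), use a Reed–Solomon code of dimension $N-2w$ whose lowest $s$ coefficients are uniform. It corrects every pattern of $w$ errors.

In the range of 2), every family of rate at least $R$ satisfies the size condition of Theorem 1 for large $N$. It also has $\beta\ge q^{-N(\mathsf C_s-R+o(1))}$. Theorem 1 therefore gives the upper bounds on the exponents in 2) and 3). Theorem 2, with $|S|=\min\{t,N-2t\}$, gives the upper bound in 4).

For achievability in 2), and hence in 4), take $n=N$ and $k=\lceil RNn\rceil$. Use the code of Section V-A with
$$b=\Big\lfloor\min\Big\{\frac{n-\log N}2,\ \frac{n(\ell-s)-k}{2\ell-r-s}\Big\}\Big\rfloor.\tag{6}$$
By (5), it has at least $2^k$ messages. The ratio $b/n$ tends to $a=\min\{1/2,(\mathsf C_s-R)/(\mathsf C+\mathsf C_s)\}>0$. By Lemma 7, the exponent is at least $a\mathsf C$.

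For 3), use the FRS base code with $v$ large and $k=\lceil RNn\rceil$. In Lemma 8, take $b=\lfloor(B-k)/2\rfloor$ in the first case and $b=\min\{B-k,\lfloor B/2\rfloor\}$ in the second. Since $B/(Nn)\ge\mathsf C-1/v-o(1)$, each exponent is within $1/v$ of the stated value. ∎

At a fixed length, the bounds match up to a constant factor.

**Theorem 4.** Fix $N\ge2$, $0\le s\le r<\ell$, $0\le\epsilon<1$, and a real $x$ with $(N-2w-s)^+<x<\ell-s$. Consider codes over $\mathbb F_2^n$ with $\lceil q^x\rceil$ messages and $\epsilon$-secrecy at level $s$. As $q=2^n\to\infty$, their least error $\delta$ is $\Theta(q^{-e})$, where
$$e=(\ell-r)\min\Big\{\frac12,\ \frac{\ell-s-x}{2\ell-r-s}\Big\}.$$

*Proof.* The lower bound is Theorem 1. For the upper bound, use (6) with $k=\log\lceil q^x\rceil$ and discard the surplus messages. Then $b(\ell-r)=ne-O(1)$ and $n/b=O(1)$, so Lemma 7 gives $\delta=O(q^{-e})$. ∎

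## VI. AWTP Codes and 1-round SMT

In 1-round SMT, the sender places one value from a finite set $\mathcal V_i$ on each of $N$ wires. The adversary reads and replaces the values on $t$ wires. Secrecy and error are as in Definition 2 with $s=t$, so the error bound must hold for every message.

As observed in [1], replacing a value that has been read is the same as adding an error to it. After giving each $\mathcal V_i$ a group structure, a protocol is therefore a code for the restricted channel.

**Theorem 5.** Let $N\ge2t+1$, $t\ge1$, $0\le\epsilon<1/3$ and $c=3\log\frac{17}{1-3\epsilon}$. Let $k,\lambda>c$ be integers. Every 1-round SMT protocol for $k$-bit messages with $\epsilon$-secrecy and error $\delta\le2^{-\lambda}$ satisfies
$$\sum_{i=1}^N\log|\mathcal V_i|\ \ge\ \min\Big\{\frac N{N-3t}(k-c),\ \frac N{N-2t}(k+2\lambda-2c)\Big\},$$
where the first term is omitted if $N\le3t$. For fixed $N$ and $\epsilon$, protocols with perfect secrecy meet this bound up to an additive $O(\log k)$, uniformly in $\lambda$.

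*Proof.* Let $D$ consist of the $N-2t$ wires with the smallest alphabets. Choose $S\subseteq D$ so that $D\setminus S$ consists of the $(N-3t)^+$ smallest. Then $|S|\le t$.

In Theorem 2 we have $\eta^3=2^{-c}>\delta$. Hence
$$\log q_{D\setminus S}>k-c\qquad\text{or}\qquad\log q_D\ge k+2\lambda-2c.$$
The first alternative is impossible if $N\le3t$, since $D\setminus S$ is then empty. The average of $\log|\mathcal V_i|$ over all wires is at least its average over the smallest ones. This proves the bound.

If $N>3t$, the code in part 1) of Theorem 3 has zero error and uses $k/(N-3t)+O(1)$ bits per wire.

For the second term, apply case 1) of Lemma 8 to the Reed–Solomon base code, with $b=\lambda+N+\lceil\log(k+3)\rceil$. The error is at most $2^{-\lambda}$, and each wire carries $(k+2b)/(N-2t)+O(1)$ bits. ∎

## VII. Concluding Remarks

Over large alphabets, the reliability function of the AWTP channel is infinite up to rate $1-\rho_r-2\rho_w$, and equals half the gap to capacity beyond it. In that range, each additional bit of reliability costs two message bits. Relaxing secrecy to any fixed $\epsilon<1$ does not change this cost, although lowering the number of symbols against which secrecy is required does change the function.

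Our codes rely on the errors being additive on the symbols that Eve has not read. A natural next question is the reliability function when she may overwrite such symbols.
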